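\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Exact Worst-Case Errors of Stochastic Gradient Descent\\ with Bandwidth-based Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yuan proved that stochastic gradient descent (SGD) on a strongly convex problem has mean
squared error $O(M^2/T)$ if its step size stays between $m/t$ and $M/t$ and $m$ is large enough.
Under the same assumptions we determine the exact coefficient of $1/T$. For deterministic step sizes
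it has a closed form and grows linearly in $M$. For step sizes that depend on past samples, the worst
coefficient of a fixed problem is the value of a scalar diffusion control problem and grows as
$M\ln M$. Quadratic growth occurs only when the step sizes are adaptive and the bound must also be
uniform over noise distributions. We characterize the bands with a monotone, vanishing upper boundary
that guarantee the rate $1/T$. For the band between $m/t$ and $M/t^{\alpha}$, we improve the known
rate $T^{1-2\alpha}$ to the exact rate $T^{-\alpha}$ and determine the cost of adaptivity.
\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^d} f(x)=\E_{\xi}[f(x;\xi)],
\]
where $f$ is $\mu$-strongly convex with minimizer $x^*$. Given independent copies
$\xi_1,\xi_2,\dots$ of $\xi$, each of which may be a mini-batch, the SGD method of \citet{RM} computes
\[
x_{t+1}=x_t-\eta_t\nabla f(x_t;\xi_t).
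\]
The step size is \emph{bandwidth-based} \citep{WY} if all we know about it is that
\begin{equation}\label{BD}
0<a_t\le \eta_t\le b_t\qquad(t\ge1) \tag{BD}
\end{equation}
for two deterministic sequences. The choice $a_t=m/t$, $b_t=M/t$ is the \emph{$1/t$-band}.
Our subject is the largest value of $\E\nm{x_T-x^*}^2$ that \eqref{BD} permits.

\subsection{Known Results for Various Step Sizes}

The single schedule $\eta_t=\gamma/t$ is well understood. For a scalar problem with curvature $\mu$
and noise variance $\sigma^2$, the asymptotic coefficient $\sigma^2\gamma^2/(2\mu\gamma-1)$ goes back
to \citet{Chung}. \citet{MB} and \citet{Gower} gave non-asymptotic upper bounds, and \citet{NNvD} gave
lower bounds. \citet{Jiang} and \citet{Goldreich} treated wider families of schedules. For smooth
objectives with uniformly bounded variance, \citet[Proposition 1]{BZ} computed the exact worst-case
error of any given deterministic schedule of short steps. It is attained by a scalar quadratic.

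Step sizes that depend on past samples have also been studied. \citet{GT} allow random preconditioners
with polynomial bounds on their eigenvalues, and obtain an upper bound whose leading term corresponds
to $b_T^2/a_T$. \citet{ALBJ} construct confidence sequences for such step sizes under sub-Gaussian
noise. \citet{OPW} use rare large samples to limit the almost sure rate of the \emph{best} such rule on
convex problems. A guarantee for a band concerns the \emph{worst} rule in it.

The closest work is that of \citet{WY}, whose theorems we quote from the arXiv version.
\citet{WJ} carried the framework over to nonconvex problems.

\subsection{Motivation}

Theorem 1 of \citet{WY} covers deterministic step sizes in the $1/t$-band. For $\tau\in[1,2)$ and
$\tau\mu m>1$ it gives
\begin{equation}\label{old}
\E\nm{x_T-x^*}^2\le \frac{2\sigma^2e^{\tau\mu m}M^2}{\tau\mu m-1}\cdot\frac1T+O(T^{-\tau\mu m}).
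\end{equation}
The order $1/T$ is optimal, so the coefficient is what measures the cost of widening the band.
In \eqref{old} it is quadratic in $M$, although the schedule $M/t$ has a coefficient linear in $M$.
The gap reaches the exponent when the boundaries have different orders. For
$m/t\le\eta_t\le M/t^\alpha$ with $1/2<\alpha<1$, their Theorem 8 gives $O(T^{1-2\alpha})$, which is
slower than the rate of either boundary. They leave its improvement open.

This raises the question whether moving inside a band can be worse than following one of its
boundaries. For the bands above, it cannot to leading order if the step sizes are fixed in advance.
It can if they react to the trajectory. A rule may take large steps until the noise carries the iterate
far from $x^*$, and then take small steps, which preserve the error.

\subsection{Main Contributions}

First, we replace \eqref{old} by exact coefficients, listed in Table \ref{tab1}. The first and third
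follow from elementary recursions and come with non-asymptotic bounds. The second, $G$, takes most of
the work. We prove that the scalar quadratic with Gaussian noise is asymptotically the worst fixed
problem, in any dimension and with only two moments of the noise.

\begin{table}[h]\centering\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}\hline
Step sizes & Exact coefficient of $1/T$ & As $M\to\infty$ & Theorem\\\hline
deterministic & $K=\sigma^2\max\{\frac{m^2}{2\mu m-1},\frac{M^2}{2\mu M-1}\}$
 & $\frac{\sigma^2}{2\mu}M$ & \ref{t2}\\\hline
adaptive, fixed problem & $G$, defined in \eqref{G} & $\frac{\sigma^2}{\mu}M\ln M$ & \ref{t3}\\\hline
adaptive, uniform over problems & $\frac{\sigma^2M^2}{2\mu m-1}$ & $\Theta(M^2)$ & \ref{t2}\\\hline
\end{tabular}
\caption{Worst-case error in the $1/t$-band when $2\mu m>1$.}\label{tab1}
\end{table}

Second, for bands whose upper boundary decreases to zero, we give a necessary and sufficient condition
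for the rate $O(1/T)$ (Theorem \ref{t4}).

Third, we obtain exact asymptotics for general regular bands. Table \ref{tab2} shows the outcome for the
bands in Theorems 7 and 8 of \citet{WY}. Both rates improve in their setting. Their rates turn out to be
the exact ones for a larger class, namely adaptive step sizes under a variance bound alone.

\begin{table}[h]\centering\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}\hline
 & $b_t\sim M\ln t/t$ & $b_t=M/t^\alpha$, $\frac12<\alpha<1$\\\hline
\citet{WY}, deterministic & $O(\ln^2T/T)$ & $O(T^{1-2\alpha})$\\\hline\hline
deterministic & $\frac{\sigma^2M}{2\mu}\frac{\ln T}{T}$ & $\frac{\sigma^2M}{2\mu}T^{-\alpha}$\\\hline
adaptive, bounded fourth moment & $\frac{\sigma^2M}{\mu}\frac{\ln T\ln\ln T}{T}$
 & $\frac{(1-\alpha)\sigma^2M}{\mu}T^{-\alpha}\ln T$\\\hline
adaptive, bounded variance & $\frac{\sigma^2M^2}{2\mu m-1}\frac{\ln^2T}{T}$
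 & $\frac{\sigma^2M^2}{2\mu m+1-2\alpha}T^{1-2\alpha}$\\\hline
\end{tabular}
\caption{Lower boundary $a_t\sim m/t$ with $2\mu m>1$. The last three rows are asymptotic
equalities for the worst-case error (Corollary \ref{c1}).}\label{tab2}
\end{table}

\noindent{\bf Organization.} Section \ref{s2} gives the setting and the lemmas. Section \ref{s3} treats
the rate $1/T$. Sections \ref{s4} and \ref{s5} treat boundaries of equal and of different orders, and
Section \ref{s6} concludes. All proofs are in the appendices.

\noindent{\bf Notation.} The norm is Euclidean, and $Z,Z'$ are independent standard normal variables.
We write $u_t\sim v_t$ if $u_t/v_t\to1$, and set $1/\infty=0$. The $\sigma$-algebra $\mathcal F_t$ is
generated by $\xi_1,\dots,\xi_{t-1}$ and any auxiliary randomness independent of the samples.
We put $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $e_t=\E\nm{x_t-x^*}^2$.

\section{Preliminaries}\label{s2}

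Fix $0<\mu\le L$, $\sigma>0$ and $R\ge0$. We use the two assumptions of \citet{WY}.

\begin{assumption}[Strong convexity]\label{a1}
The function $f$ is differentiable and $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Expected smoothness]\label{a2}
For every $x$ we have $\E\nabla f(x;\xi)=\nabla f(x)$ and
$\E\nm{\nabla f(x;\xi)-\nabla f(x^*;\xi)}^2\le 2L(f(x)-f(x^*))$.
The noise at the solution, $\zeta=\nabla f(x^*;\xi)$, satisfies $\E\nm\zeta^2\le\sigma^2$.
\end{assumption}

A \emph{problem} $P$ consists of such an objective and oracle, in any dimension, and a point $x_1$ with
$\nm{x_1-x^*}\le R$. From now on $x^*=0$ and $\zeta_t=\nabla f(0;\xi_t)$. The \emph{scalar quadratic}
is the problem $f(x;\xi)=\mu x^2/2+\xi x$, $x_1=0$, where $\xi=\zeta$ is centered with variance at most
$\sigma^2$.

A \emph{schedule} is a deterministic sequence satisfying \eqref{BD}. A \emph{rule} is a sequence
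satisfying \eqref{BD} in which each $\eta_t$ is $\mathcal F_t$-measurable. This is what we mean by an
adaptive step size. Dependence on the current sample is excluded, because it biases the update
\citep{LO}. For each $T$ separately, define
\[
D_T=\sup_P\ \sup_{\text{schedules}}e_T,\qquad
A_T(P)=\sup_{\text{rules}}e_T,\qquad A_T=\sup_PA_T(P).
\]

The first lemma is a variant of Lemmas 1 and 2 of \citet{WY}, which correspond to $\theta=1/2$.
The lemmas of this section are proved in Appendix A.

\begin{lem}\label{l1}
We have $\nm{\nabla f(x)}^2\le\E\nm{\nabla f(x;\xi)-\zeta}^2\le L^2\nm x^2$, and every rule satisfies
\begin{equation}\label{burn}
e_n\le (R+\sigma/L)^2\prod_{t<n}(1+Lb_t)^2 .
\end{equation}
If $\tau\in[1,2)$, $\theta\in(0,1)$ and $b_t\le\theta(2-\tau)/L$, then $\tau\mu b_t<1$ and
\begin{equation}\label{step}
\E_t\nm{x_{t+1}}^2\le(1-\tau\mu\eta_t)\nm{x_t}^2+\frac{\sigma^2\eta_t^2}{1-\theta}.
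\end{equation}
\end{lem}

\begin{lem}\label{l2}
For every band and every schedule $(\eta_t)$ in it,
\[
D_T\ge\sigma^2\sum_{t<T}\eta_t^2\prod_{t<u<T}(1-\mu\eta_u)^2,\qquad
A_T\ge\sigma^2\sum_{t<T}b_t^2\prod_{t<u<T}(1-\mu a_u)^2 .
\]
\end{lem}

Suppose that $a_t\to0$ and $\sum a_t=\infty$. An eventually positive sequence $(v_t)$ has \emph{index}
$\kappa\in\R$ if $v_t/v_{t+1}=1+(\kappa+o(1))a_t$. Indices add under multiplication. A sequence of
positive index tends to $0$, and one of negative index tends to $\infty$. We use the following form of
the lemma of \citet{Chung}; see also \citet{Jiang}.

\begin{lem}\label{l3}
Let $(v_t)$ have index $\kappa<c$, let $C\ge0$, and let $u_t\ge0$ satisfy
\[
u_{t+1}\le\bigl(1-(c+o(1))a_t\bigr)u_t+(C+o(1))a_tv_t .
\]
Then $\limsup u_t/v_t\le C/(c-\kappa)$. If the recursion holds with equality, then
$u_t/v_t\to C/(c-\kappa)$.
\end{lem}

\noindent{\bf Regular bands.} A band is \emph{regular} if
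\begin{itemize}
\item[(R1)] $b_t\to0$, $\sum a_t=\infty$, and $b_t/a_t$ has a limit $s\in[1,\infty]$;
\item[(R2)] $(a_t)$ has an index $\kappa_1<2\mu$, and $(b_t)$ has an index $\kappa_2$.
\end{itemize}
Since $b_t\to0$ and $b_t/a_t\ge1$, we have $0\le\kappa_2\le\kappa_1$. If $s<\infty$, then
$\kappa_1=\kappa_2$. The $1/t$-band has $\kappa_1=\kappa_2=1/m$, so it is regular exactly when
$2\mu m>1$. For a regular band we put
\begin{equation}\label{vw}
v_t=\sigma^2b_t\max\Bigl\{\frac1{s(2\mu-\kappa_2)},\frac1{2\mu-\kappa_2/s}\Bigr\},\qquad
w_t=\frac{2\mu-\kappa_2/s}{2\mu-\kappa_2}\cdot\frac{b_t}{a_t}\ge1 .
\end{equation}

\noindent{\bf Two auxiliary sequences.} We compare SGD with proximal iterations that use the same step
sizes and have additive noise. Let $\pi_t(y)$ be the solution $z$ of $z+\eta_t\nabla f(z)=y$.
Strong monotonicity of $\nabla f$ gives
\begin{equation}\label{prox}
\pi_t(0)=0,\qquad \nm{\pi_t(y)-\pi_t(y')}\le\nm{y-y'}/(1+\mu\eta_t).
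\end{equation}
Put $H_t=\ln(e+1/b_t)$ and $k_t=b_t^{-1/2}H_t^{-2}$. Let $\bar\zeta_t$ be
$\zeta_t\mathbf 1\{\nm{\zeta_t}\le k_t\}$ minus its mean. Starting from $y_1=\bar y_1=0$, define
\[
y_{t+1}=\pi_t(y_t)-\eta_t\zeta_t,\qquad \bar y_{t+1}=\pi_t(\bar y_t)-\eta_t\bar\zeta_t .
\]
The next three lemmas concern a regular band with $b_t^2=o(a_t)$. This condition is automatic when
$s<\infty$.

\begin{lem}\label{l4}
Uniformly over problems and rules,
$\E\nm{\bar y_T}^2\le(1+o(1))\,v_T\bigl(1+\sqrt{2\ln w_T}\bigr)^2$.
If $s<\infty$, then also $\E\nm{\bar y_T}^3=O(b_T^{3/2})$ uniformly.
\end{lem}

\begin{lem}\label{l5}
Uniformly over problems and rules, $d_t=x_t-y_t$ satisfies
\begin{equation}\label{drec}
\E\nm{d_{t+1}}^2\le\bigl(1-(2\mu-o(1))a_t\bigr)\E\nm{d_t}^2+o(a_t)\,\E\nm{y_t}^2 .
\end{equation}
If $s<\infty$ and the problem is fixed, then
$\E\nm{x_T-y_T}^2+\E\nm{y_T-\bar y_T}^2=o(b_T)$ uniformly over rules.
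\end{lem}

\begin{lem}\label{l6}
Let $Q$ be a scalar quadratic with any fixed noise of variance $\sigma^2$. For each $\eps>0$ there is
$s_0$, depending only on $\eps$, such that $s>s_0$ implies
\[
A_T(Q)\ge(1-\eps)\frac{\sigma^2b_T}{\mu}\ln\frac{b_T}{a_T}\qquad\text{for all large }T.
\]
\end{lem}

The logarithm has the same origin as in the maximal inequality of \citet{GP} for the
Ornstein--Uhlenbeck process. Separating small and large samples is the truncation method of \citet{FN}.
The tail estimate in the proof of Lemma \ref{l6} adapts the blocking argument of \citet{dA}.

\section{Sharp Analysis of SGD at the Optimal Convergence Rate}\label{s3}

Theorems \ref{t1}--\ref{t3} concern the $1/t$-band with $0<m\le M$. The proofs for this section are in
Appendix B. We begin with a finite-time bound.

\begin{thm}\label{t1}
Let $\tau\in[1,2)$, $\theta\in(0,1)$, $\tau\mu m>1$ and $n=\lceil LM/(\theta(2-\tau))\rceil$.
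For every problem and all $T\ge n$,
\[
e_T\le e_n\Bigl(\frac nT\Bigr)^{\tau\mu m}+\frac{\sigma^2\Lambda}{(1-\theta)T},\qquad
\Lambda=\begin{cases}
\max\bigl\{\frac{m^2}{\tau\mu m-1},\frac{M^2}{\tau\mu M-1}\bigr\}&\text{for every schedule},\\[4pt]
\frac{M^2}{\tau\mu m-1}&\text{for every rule},
\end{cases}
\]
where $e_n$ is bounded by \eqref{burn}.
\end{thm}

With $\theta=1/2$, this removes the factor $e^{\tau\mu m}$ from \eqref{old}, extends the bound to rules,
and makes the coefficient of $1/T$ linear in $M$ for schedules. The coefficients become exact as
$\tau\to2$ and $\theta\to0$.

\begin{thm}\label{t2}
\begin{enumerate}
\item If $2\mu m>1$, then
\[
\lim_{T\to\infty}TD_T=K:=\sigma^2\max\Bigl\{\frac{m^2}{2\mu m-1},\frac{M^2}{2\mu M-1}\Bigr\},\qquad
\lim_{T\to\infty}TA_T=\frac{\sigma^2M^2}{2\mu m-1}.
\]
\item If $2\mu m=1$, then $D_T\sim\sigma^2m^2\ln T/T$ and $A_T\sim\sigma^2M^2\ln T/T$.
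\item If $2\mu m<1$, then $D_T$ and $A_T$ are both $\Theta(T^{-2\mu m})$.
\end{enumerate}
\end{thm}

The noise that makes $A_T$ large changes with $T$. In an application the problem stays fixed while $T$
grows, and a different constant appears. Let $B$ be a scalar Brownian motion. A \emph{control} is a
process $\gamma$ with values in $[m,M]$ that is progressively measurable for the filtration of $B$.
For $0<\eps<1$ consider
\begin{equation}\label{sde}
dX_r=-\frac{\gamma_r}{r}\,(\mu X_r\,dr+\sigma\,dB_r),\qquad \eps\le r\le1,\qquad X_\eps=0,
\end{equation}
and define
\begin{equation}\label{G}
G_\eps=\sup_\gamma\E X_1^2,\qquad G=\sup_{0<\eps<1}G_\eps .
\end{equation}

\begin{thm}\label{t3}
Let $2\mu m>1$.
\begin{enumerate}
\item Every problem $P$ satisfies $\limsup_{T\to\infty} TA_T(P)\le G$. The scalar quadratic $Q$ with
noise $N(0,\sigma^2)$ satisfies $\lim_{T\to\infty} TA_T(Q)=G$.
\item If $m<M$, then
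\[
K<G\le K\Bigl(1+\sqrt{2\ln\tfrac{2\mu M-1}{2\mu m-1}}\Bigr)^2 .
\]
\item For fixed $m$, we have $G\sim(\sigma^2/\mu)M\ln M$ as $M\to\infty$.
\end{enumerate}
\end{thm}

Thus adaptivity raises the worst-case coefficient in every such band of positive width. The constant $G$
does not depend on $L$ or on the dimension. The upper bound in part 2 is asymptotically exact both as
$M\downarrow m$ and as $M\to\infty$.

We next ask how far the $1/t$-band can be relaxed without losing the rate. No regularity of the lower
boundary is assumed.

\begin{thm}\label{t4}
Let $(b_t)$ be nonincreasing with $b_t\to0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $D_T=O(1/T)$.
\item[(ii)] $A_T=O(1/T)$.
\item[(iii)] $b_t=O(1/t)$, and there are $C>1/(2\mu)$ and $C'\ge0$ such that
$\sum_{t=S}^{T-1}a_t\ge C\ln(T/S)-C'$ for all $1\le S<T$.
\end{enumerate}
\end{thm}

Sufficiency is essentially Theorem 3 of \citet{WY}. Their remark following it argues that a condition of
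this kind is needed for their upper bound to be $O(1/T)$. Theorem \ref{t4} proves necessity for the
error itself, including the strict inequality for $C$.

\section{Sharp Analysis for Boundaries of the Same Order}\label{s4}

The comparison between schedules and rules extends to all regular bands with bounded ratio.
The proof is in Appendix C.

\begin{thm}\label{t5}
Consider a regular band with $s<\infty$. Write $\kappa=\kappa_1=\kappa_2$ and
$w=(2\mu s-\kappa)/(2\mu-\kappa)$. Then
\[
D_T\sim v_T,\qquad A_T\sim\frac{s\,\sigma^2b_T}{2\mu-\kappa},\qquad
\limsup_{T\to\infty}\frac{A_T(P)}{v_T}\le\bigl(1+\sqrt{2\ln w}\bigr)^2\quad\text{for every }P.
\]
\end{thm}

For example, the band $m/t^\alpha\le\eta_t\le M/t^\alpha$ with $0<\alpha<1$ has $\kappa=0$ and
$D_T\sim\sigma^2M/(2\mu T^\alpha)$. Adaptivity multiplies this by $s=M/m$ if the bound is uniform over
problems. For the worst fixed problem the factor is $(2+o(1))\ln s$ as $s\to\infty$, where the lower
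bound comes from Lemma \ref{l6}.

\section{Sharp Analysis for Boundaries of Different Orders}\label{s5}

When $b_t/a_t\to\infty$, schedules and rules have different rates.

\begin{thm}\label{t6}
For a regular band with $s=\infty$,
\[
D_T\sim\frac{\sigma^2b_T}{2\mu},\qquad
A_T\sim\frac{\sigma^2}{2\mu+\kappa_1-2\kappa_2}\cdot\frac{b_T^2}{a_T}.
\]
In particular, $A_T\to0$ if and only if $b_t^2=o(a_t)$.
\end{thm}

A higher moment narrows the gap, and it is needed only at $x^*$. For $p>2$ and $\sigma_p\ge\sigma$, let
$A_T^{(p)}$ be the supremum of $A_T(P)$ over problems with $\E\nm\zeta^p\le\sigma_p^p$.

\begin{thm}\label{t7}
Consider a regular band with $s=\infty$ and $b_t^2=o(a_t)$, and put
\[
\ell_T=\frac{\sigma^2b_T}{\mu}\ln\frac{b_T}{a_T},\qquad j_T=b_T^2\,a_T^{-2/p}.
\]
Then $A_T^{(p)}=\Theta(\ell_T+j_T)$. If $j_T=o(\ell_T)$, then $A^{(p)}_T\sim\ell_T$.
\end{thm}

\begin{cor}\label{c1}
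Let $2\mu m>1$.
\begin{enumerate}
\item If $a_t=m/t$ and $b_t=M/t^\alpha$ with $1/2<\alpha<1$, then
\[
D_T\sim\frac{\sigma^2M}{2\mu T^\alpha},\qquad
A_T\sim\frac{\sigma^2M^2\,T^{1-2\alpha}}{2\mu m+1-2\alpha}.
\]
Moreover, $A_T^{(p)}=\Theta(T^{2/p-2\alpha})$ for $2<p<2/\alpha$, and
$A_T^{(p)}\sim(1-\alpha)\sigma^2M\ln T/(\mu T^\alpha)$ for $p\ge2/\alpha$.
\item If $a_t=m/(t+1)$ and $b_t=M\ln(t+1)/(t+1)$, then for every $p>2$
\[
D_T\sim\frac{\sigma^2M\ln T}{2\mu T},\qquad
A_T^{(p)}\sim\frac{\sigma^2M\ln T\ln\ln T}{\mu T},\qquad
A_T\sim\frac{\sigma^2M^2\ln^2T}{(2\mu m-1)T}.
\]
\end{enumerate}
\end{cor}

Part 1 answers the question left after Theorem 8 of \citet{WY}. Theorem \ref{t6} is proved together with
Theorem \ref{t5} in Appendix C. The other two results are proved in Appendix D.

\section{Conclusion}\label{s6}

The worst-case coefficient of SGD in the $1/t$-band grows as $M$ for schedules, as $M\ln M$ for rules on
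a fixed problem, and as $M^2$ for rules when the noise may change with the horizon. In wider bands,
adaptivity and the tails of the noise change the rate itself. A guarantee for the schedules in a band
therefore need not hold for an adaptive method clipped to that band.

Two questions remain. We have no closed form for $G$. Also, Theorems \ref{t2}--\ref{t7} are asymptotic,
and it would be useful to know how large $T$ must be in Theorem \ref{t3} under a higher moment
assumption. Under a variance bound alone, Theorem \ref{t2} rules out a uniform threshold when $M$ is
large.

\appendix
\section*{Appendix A. Proofs for Section \ref{s2}}

In the upper bounds below, each $o(1)$ is bounded by a deterministic null sequence that does not depend
on the rule. Unless the problem is said to be fixed, it does not depend on the problem either. Uniform
conclusions follow by applying Lemma \ref{l3} to the corresponding supremum.

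\begin{proof}[Proof of Lemma \ref{l1}]
Let $\Delta(x)=f(x)-f(0)$. Jensen's inequality and Assumption \ref{a2} give
$\nm{\nabla f}^2\le2L\Delta$. So for $x\ne0$ the derivative of $r\mapsto\sqrt{\Delta(rx)}$ on $(0,1]$ is
at most $\nm x\sqrt{L/2}$. Hence $\Delta(x)\le L\nm x^2/2$, which proves the first claim. By Minkowski's
inequality $\sqrt{e_{t+1}}\le(1+Lb_t)\sqrt{e_t}+\sigma b_t$. Adding $\sigma/L$ to both sides and
iterating gives \eqref{burn}.

Strong convexity gives $\ip{\nabla f(x),x}\ge\Delta(x)+\mu\nm x^2/2$ and $2\Delta(x)\ge\mu\nm x^2$.
Young's inequality gives $\E\nm{\nabla f(x;\xi)}^2\le2L\Delta(x)/\theta+\sigma^2/(1-\theta)$. Therefore
\[
\E_t\nm{x_{t+1}}^2\le(1-\mu\eta_t)\nm{x_t}^2-2\eta_t(1-L\eta_t/\theta)\Delta(x_t)
+\frac{\sigma^2\eta_t^2}{1-\theta}.
\]
As $1-L\eta_t/\theta\ge\tau-1\ge0$, we obtain \eqref{step}. Finally,
$\tau\mu b_t\le\theta\tau(2-\tau)<1$.
\end{proof}

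\begin{proof}[Proof of Lemma \ref{l2}]
For a schedule on a scalar quadratic with variance $\sigma^2$,
\begin{equation}\label{quad}
e_1=0,\qquad e_{t+1}=(1-\mu\eta_t)^2e_t+\sigma^2\eta_t^2 .
\end{equation}
This is the first bound. For the second, let $\zeta=\pm\sigma/\sqrt q$ with probability $q/2$ each, and
$\zeta=0$ otherwise. Take $\eta_t=b_t$ if $\zeta_1=\dots=\zeta_{t-1}=0$, and $\eta_t=a_t$ otherwise.
With probability $(1-q)^{t-1}q$ the first nonzero sample is $\zeta_t$. In that case
$x_{t+1}^2=b_t^2\sigma^2/q$ and $\E_{t+1}x_T=x_{t+1}\prod_{t<u<T}(1-\mu a_u)$. By Jensen's inequality,
\[
e_T\ge\sigma^2\sum_{t<T}(1-q)^{t-1}b_t^2\prod_{t<u<T}(1-\mu a_u)^2 .
\]
Now let $q\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
The ratio $U_t=u_t/v_t$ satisfies $U_{t+1}\le(1-(c-\kappa+o(1))a_t)U_t+(C+o(1))a_t$.
Let $0<\delta<c-\kappa$ and $U=(C+\delta)/(c-\kappa-\delta)$. For large $t$,
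\[
U_{t+1}-U\le(1-(c-\kappa-\delta)a_t)(U_t-U).
\]
Since $\sum a_t=\infty$, we get $\limsup U_t\le U$. Let $\delta\to0$. In the case of equality, the same
argument with $-\delta$ and reversed inequalities gives the lower bound.
\end{proof}

We record two facts about regular bands. Let $c_t(\eta)=2\mu\eta-\kappa_2a_t$. Uniformly over
$\eta\in[a_t,b_t]$,
\begin{equation}\label{key}
c_t(\eta)\ge(2\mu-\kappa_2)\eta,\qquad \sigma^2\eta^2\le(1+o(1))\,v_t\,c_t(\eta).
\end{equation}
The first is immediate. The second holds at $\eta=a_t$ and $\eta=b_t$ by \eqref{vw}. It holds in between
because its left side is convex in $\eta$ and its right side is affine.

\begin{proof}[Proof of Lemma \ref{l4}]
\emph{Step 1: the potential.} Let $h_H(r)=\int_0^r2\min\{u,H\}\,du$, which equals $r^2$ for $r\le H$.
The gradient of $z\mapsto h_H(\nm z)$ is twice the projection onto the ball of radius $H$, so it is
$2$-Lipschitz. For $0\le\vartheta\le1$, comparing derivatives in $r$ gives
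\begin{equation}\label{hub}
h_{H'}(r)\le h_H\bigl(r\max\{1,H'/H\}\bigr),\qquad
h_H(\vartheta r)\le h_H(r)-(1-\vartheta^2)\min\{r,H\}^2 .
\end{equation}
Fix $\eps\in(0,1)$ and $U>1/\eps$. Put $\lambda=(1-\eps)/2$, $c=c_t(\eta_t)$ and
\[
\Psi_t(y)=\lambda h_{H_t}(\nm y/\sqrt{v_t}),\qquad F_t=\exp\Psi_t(\bar y_t),\qquad
\rho=\min\{\nm{\bar y_t}/\sqrt{v_t},H_t\}.
\]
Since $\nm{\bar\zeta_t}\le2k_t$, each $F_t$ is bounded by a constant that does not depend on the problem
or the rule.

\emph{Step 2: the proximal step.} We have $H_t\to\infty$ and
$|H_{t+1}-H_t|\le|\ln(b_t/b_{t+1})|=O(a_t)$, so $(H_t)$ has index $0$. By the first part of \eqref{key},
\[
\vartheta^2:=(1+\mu\eta_t)^{-2}\,\frac{v_t}{v_{t+1}}\max\{1,H_{t+1}/H_t\}^2=1-(1+o(1))c .
\]
Let $z=\pi_t(\bar y_t)$. From \eqref{prox} and \eqref{hub},
\begin{equation}\label{contract}
\Psi_{t+1}(z)\le\Psi_t(\bar y_t)-(1-o(1))\lambda c\rho^2,\qquad
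\nm{\nabla\Psi_{t+1}(z)}\le(1+o(1))\,2\lambda\rho/\sqrt{v_t}.
\end{equation}

\emph{Step 3: the noise.} The Lipschitz bound on the gradient gives
$\Psi_{t+1}(\bar y_{t+1})\le\Psi_{t+1}(z)+Y_1+Y_2$, where
\[
Y_1=-\eta_t\ip{\nabla\Psi_{t+1}(z),\bar\zeta_t},\qquad Y_2=\lambda\eta_t^2\nm{\bar\zeta_t}^2/v_{t+1}.
\]
By the choice of $k_t$, $|Y_1|=O(H_t^{-1})$ and $0\le Y_2=O(H_t^{-4})$. Hence
$e^{Y_1+Y_2}\le1+Y_1+(1+o(1))(Y_2+Y_1^2/2)$. Using $\E_tY_1=0$, $\E\nm{\bar\zeta_t}^2\le\sigma^2$,
\eqref{contract} and \eqref{key}, we get
\[
\E_te^{Y_1+Y_2}\le1+(1+o(1))\frac{\sigma^2\eta_t^2}{v_t}(\lambda+2\lambda^2\rho^2)
\le\exp\bigl((1+o(1))\lambda c\,(1+2\lambda\rho^2)\bigr).
\]
Together with \eqref{contract}, this gives
$\E_tF_{t+1}\le F_t\exp(\lambda c\,[1+o(1)-(\eps-o(1))\rho^2])$.
As $\eps U>1$, there is a deterministic sequence $\eps_t\to\eps$ such that, for large $t$,
\[
\E_tF_{t+1}\le F_t\exp\bigl(\beta\lambda(U-\rho^2)\bigr),\qquad \beta:=\eps_tc\in(0,1/2].
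\]

\emph{Step 4: a linear recursion.} If $\rho<H_t$, then $F_t=e^{\lambda\rho^2}$. The right side is then
$F_t^{1-\beta}(e^{\lambda U})^\beta\le(1-\beta)F_t+\beta e^{\lambda U}$. If $\rho=H_t$ and $t$ is large,
it is at most $e^{-2\beta}F_t\le(1-\beta)F_t$. Moreover,
\[
(2\mu-\kappa_2)a_t\le c\le c_t(b_t)=(1+o(1))(2\mu-\kappa_2)a_tw_t .
\]
With $c_0=\eps(2\mu-\kappa_2)$ we conclude that
\[
\E F_{t+1}\le\bigl(1-(c_0+o(1))a_t\bigr)\E F_t+(c_0+o(1))e^{\lambda U}a_tw_t .
\]
The index of $(w_t)$ is $\kappa_2-\kappa_1\le0$. Lemma \ref{l3} therefore gives
$\E F_T\le(1+o(1))e^{\lambda U}w_T$. If $s<\infty$, this is bounded, and $h_{H_T}(r)\ge2r-1$ yields the
third moment bound.

\emph{Step 5: the second moment.} If $\lambda H^2\ge1/2$, the function
$u\mapsto\exp(\lambda h_H(\sqrt u))$ is convex. Indeed, it is $C^1$, and its second derivative is
nonnegative on both sides of $H^2$. For $u=\E\nm{\bar y_T}^2/v_T$, Jensen's inequality gives
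\[
\lambda h_{H_T}(\sqrt u)\le\lambda U+\ln w_T+o(1).
\]
Since $b_T/a_T\le1/b_T$ for large $T$, the right side is $O(H_T)$. This forces $\sqrt u<H_T$ for large
$T$, and so
\[
u\le U+\frac{2\ln w_T}{1-\eps}+o(1).
\]
If $s=\infty$, then $w_T\to\infty$ and we let $\eps\to0$. If $s<\infty$, then $w_T$ converges. We let
$U\downarrow1/\eps$ and use $\inf_{0<\eps<1}\{1/\eps+x/(1-\eps)\}=(1+\sqrt x)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l5}]
Write $\eta=\eta_t$, $z=\pi_t(y_t)$ and $d^+=x_t-z=d_t+\eta\nabla f(z)$. Then
$d_{t+1}=d^+-\eta(\nabla f(x_t;\xi_t)-\zeta_t)$ and
$\nm{d^+}^2\le\nm{d_t}^2+2\eta\ip{\nabla f(z),d^+}$. By Lemma \ref{l1} and strong monotonicity,
\begin{align*}
\E_t\nm{d_{t+1}}^2&\le\nm{d_t}^2-2\eta\ip{\nabla f(x_t)-\nabla f(z),d^+}+\eta^2L^2\nm{x_t}^2\\
&\le\nm{d_t}^2-2\mu\eta\nm{d^+}^2+2\eta^2L^2(\nm{d_t}^2+\nm{y_t}^2).
\end{align*}
Since $\nm{\nabla f(z)}\le L\nm{y_t}$, we have $\nm{d^+}^2\ge\nm{d_t}^2-2\eta L\nm{d_t}\nm{y_t}$. Hence
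\[
\E_t\nm{d_{t+1}}^2\le(1-2\mu a_t)\nm{d_t}^2+4L^2b_t^2(\nm{d_t}^2+\nm{y_t}^2),
\]
and \eqref{drec} follows from $b_t^2=o(a_t)$.

Let $q_t=y_t-\bar y_t$ and $\omega_t=\E[\nm\zeta^2\mathbf 1\{\nm\zeta>k_t\}]$. The variable
$\zeta_t-\bar\zeta_t$ is centered with second moment at most $\omega_t$. By \eqref{prox},
\[
\E\nm{q_{t+1}}^2\le(1+\mu a_t)^{-2}\E\nm{q_t}^2+b_t^2\omega_t .
\]
For a fixed problem $\omega_t\to0$, because $k_t\to\infty$. If $s<\infty$, the last term is $o(a_tb_t)$,
and Lemma \ref{l3} gives $\E\nm{q_T}^2=o(b_T)$. Then $\E\nm{y_t}^2=O(b_t)$ by Lemma \ref{l4}. Applying
Lemma \ref{l3} to \eqref{drec} gives $\E\nm{d_T}^2=o(b_T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l6}]
\emph{Step 1: a final window.} Fix $\delta\in(0,1/4)$, assume $s>3$, and let $T$ be large. Put
\[
W=b_T/a_T,\qquad \beta=(1-\delta)b_T,\qquad N=\lfloor\delta/(\mu a_T)\rfloor,\qquad
I=\{T-N,\dots,T-1\}.
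\]
By (R2), $1/a_{t+1}-1/a_t\to\kappa_1<2\mu$. Hence $N\le T/2$, and
$1/a_t\ge1/a_T-2\mu N\ge1/(2a_T)$ on $I$. In particular $\sum_{t\in I}\mu a_t\le2\delta$.
Since $\kappa_2\ge0$, it follows that $b_t\ge(1-o(1))b_T$ on $I$. Thus
\begin{equation}\label{window}
a_t\le\beta\le b_t\quad(t\in I),\qquad \prod_{t\in I}(1-\mu a_t)\ge1-2\delta .
\end{equation}

\emph{Step 2: one block.} A block of $n=\lceil\ln(1/\delta)/(\mu\beta)\rceil$ steps of size $\beta$ maps
$x$ to $(1-\mu\beta)^nx+\nu Y$. Here $Y$ is a weighted sum of the samples in the block with $\E Y^2=1$,
and
\[
\nu^2=\sigma^2\beta^2\sum_{i=0}^{n-1}(1-\mu\beta)^{2i}\ge(1-\delta)^2\frac{\sigma^2b_T}{2\mu}.
\]
Each summand of $Y$ has variance $O(b_T)$. Choose $z_0=z_0(\delta)>0$ with
$\PP(Z>z_0)>e^{-(1+\delta)z_0^2/2}$, and let $J=\lfloor2(1-\delta)\ln W/z_0^2\rfloor$.
If $s_0$ is large in terms of $\delta$, then $z_0^2J\ge2(1-2\delta)\ln W$.

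Since $W\le1/b_T$, we have $Jb_T\to0$. So the summands of $Y$ can be split into $J$ groups, each of
variance $(1+o(1))/J$. Any choice of one group for each $T$, multiplied by $\sqrt J$, satisfies
Lindeberg's condition, because the samples have a fixed law and the largest weight tends to zero.
Hence, for large $T$, every group sum exceeds $z_0/\sqrt J$ with probability at least
$e^{-(1+\delta)z_0^2/2}$. The same holds for its negative. By independence,
\[
\min\bigl\{\PP(Y\ge z_0\sqrt J),\ \PP(Y\le-z_0\sqrt J)\bigr\}\ge W^{-(1-\delta^2)} .
\]
From any starting point, a block therefore ends with $|x|\ge\nu z_0\sqrt J$ with at least this
probability. We call this a success.

\emph{Step 3: the rule.} Run consecutive blocks in $I$ until the first success, and use $a_t$ at all
other times. There is room for $\lfloor N/n\rfloor$ blocks, and
$N/n\sim\delta(1-\delta)W/\ln(1/\delta)$. If $s_0$ is large in terms of $\delta$, a success occurs with
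probability at least $1-\delta$. Given the history up to a success, Jensen's inequality and
\eqref{window} bound the conditional second moment of $x_T$ below by $(1-2\delta)^2\nu^2z_0^2J$.
Altogether $e_T\ge(1-2\delta)^6(\sigma^2b_T/\mu)\ln W$. Choose $\delta$ with $(1-2\delta)^6\ge1-\eps$.
\end{proof}

\section*{Appendix B. Proofs for Section \ref{s3}}

Two of these proofs use Theorem \ref{t5}. Its proof in Appendix C relies only on Section \ref{s2} and
Appendix A. For the $1/t$-band with $2\mu m>1$ we have $v_t=K/t$ and $w_t=(2\mu M-1)/(2\mu m-1)$.

\begin{proof}[Proof of Theorem \ref{t1}]
Put $c=\tau\mu$ and $C=\sigma^2\Lambda/(1-\theta)$. Inequality \eqref{step} holds for $t\ge n$.
Consider a schedule and write $\eta_t=\gamma/t$. The inequality $\gamma^2\le\Lambda(c\gamma-1)$ holds at
$\gamma=m$ and $\gamma=M$, hence on $[m,M]$ by convexity. Therefore
\[
\Bigl(1-\frac{c\gamma}t\Bigr)\frac Ct+\frac{\sigma^2\gamma^2}{(1-\theta)t^2}
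\le\frac Ct-\frac C{t^2}\le\frac C{t+1}.
\]
Combining this with \eqref{step} gives
\[
\Bigl(e_{t+1}-\frac C{t+1}\Bigr)_+\le\Bigl(1-\frac{cm}t\Bigr)\Bigl(e_t-\frac Ct\Bigr)_+ .
\]
For a rule, \eqref{step} gives $e_{t+1}\le(1-cm/t)e_t+C(cm-1)/t^2$, which implies the same inequality.
It remains to use $\prod_{t=n}^{T-1}(1-cm/t)\le(n/T)^{cm}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Part 1 is Theorem \ref{t5} with $s=M/m$ and $\kappa=1/m$. Now let $\beta=2\mu m\le1$. For large $t$,
$\prod_{t<u<T}(1-\mu m/u)^2=(1+O(1/t))(t/T)^\beta$ uniformly in $T>t$. Lemma \ref{l2} with $\eta_t=m/t$
then gives all the lower bounds in parts 2 and 3.

For the upper bounds, apply \eqref{step} with $\theta=\sqrt{LM/t}$ and $\tau=2-\theta$, for $t\ge4LM$.
For any rule, $U_t=t^\beta e_t$ satisfies
\begin{equation}\label{crit}
U_{t+1}\le(1+Ct^{-3/2})U_t+(1+o(1))\sigma^2M^2t^{\beta-2}
\end{equation}
with a constant $C>0$. So $U_T=O(1)$ if $\beta<1$, and $U_T\le(1+o(1))\sigma^2M^2\ln T$ if $\beta=1$.

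Finally, let $\beta=1$ and consider a schedule with $\eta_t=\gamma/t$. Then
\[
U_{t+1}\le\Bigl(1+\frac1t\Bigr)\Bigl[\Bigl(1-\frac{\tau\mu\gamma}t\Bigr)U_t
+\frac{\sigma^2\gamma^2}{(1-\theta)t}\Bigr].
\]
The right side increases with $U_t$, so we may replace $U_t$ by $\bar U_t=\max\{U_t,4\sigma^2M/\mu\}$.
After this replacement it is nonincreasing in $\gamma\in[m,M]$, so we may take $\gamma=m$. Thus
$\bar U_t$ satisfies \eqref{crit} with $m^2$ in place of $M^2$, and
$U_T\le(1+o(1))\sigma^2m^2\ln T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use Lindeberg's replacement method on a smoothed value function. Smoothing the value function of a
discretized control problem is an idea of \citet{Krylov}. The passage from $d$ dimensions to one rests on
the fact that our value functions are convex in $y^2$.

\emph{Step 1: convexity in $y^2$.} Let $\mathcal C(l)$ be the set of functions $V(y)=\psi(y^2)$ on $\R$
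with $\psi$ convex, nondecreasing and $l$-Lipschitz on $[0,\infty)$. We claim that, for $\rho,\nu>0$,
\begin{equation}\label{cone}
V\in\mathcal C(l)\quad\Longrightarrow\quad
\bigl(y\mapsto\E V(\rho y+\nu Z)\bigr)\in\mathcal C(\rho^2l).
\end{equation}
By the Poisson representation of the noncentral $\chi^2$ law, $\E V(\rho y+\nu Z)=\E g_J$. Here
$g_i=\E\psi(\nu^2\chi^2_{1+2i})$, and $J$ is Poisson with mean $\rho^2y^2/(2\nu^2)$. Passing from $i$ to
$i+1$ adds an independent $\chi^2_2$ variable. So the differences $g_{i+1}-g_i$ lie in $[0,2\nu^2l]$, and
they are nondecreasing because $\psi$ is convex. The $k$th derivative of $\E g_J$ with respect to the
Poisson mean is the expected $k$th forward difference of $g$ at $J$. This proves \eqref{cone}. It also
shows that the first three derivatives with respect to $y^2$ are bounded in terms of $\rho$, $\nu$ and
$l$.

\emph{Step 2: the Gaussian value functions.} Fix $\eps\in(0,1)$ and let $n=\lceil\eps T\rceil$.
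For a step size $\eta$ write $\rho=1/(1+\mu\eta)$ and $\nu=\sqrt T\sigma\eta$. Define
\begin{equation}\label{bell}
V_T(y)=y^2,\qquad V_t(y)=\max_{\eta\in[m/t,M/t]}\E V_{t+1}(\rho y+\nu Z)\quad(n\le t<T).
\end{equation}
Each $\mathcal C(l)$ is closed under finite-valued suprema. By \eqref{cone}, $V_t\in\mathcal C(l_t)$
with $l_t=\prod_{u=t}^{T-1}(1+\mu m/u)^{-2}\le1$. Note that $l_n\to\eps^{2\mu m}$ as $T\to\infty$.

We show that
\begin{equation}\label{lim}
\lim_{T\to\infty}V_n(0)=G_\eps .
\end{equation}
By backward induction, $V_n(0)$ is the supremum of $\E Y_T^2$ for the recursion
\[
Y_n=0,\qquad
Y_{t+1}=\frac{Y_t}{1+\mu\hat\gamma_t/t}-\frac{\sigma\hat\gamma_tT}{t}\bigl(B_{(t+1)/T}-B_{t/T}\bigr),
\]
where $\hat\gamma_t\in[m,M]$ may depend on $B$ up to time $t/T$. Let $X$ solve \eqref{sde} with the
control equal to $\hat\gamma_t$ on $[t/T,(t+1)/T)$ and to $m$ before $n/T$. Then
\[
X_{(t+1)/T}=\Bigl(\frac t{t+1}\Bigr)^{\mu\hat\gamma_t}X_{t/T}
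-\int_{t/T}^{(t+1)/T}\Bigl(\frac{rT}{t+1}\Bigr)^{\mu\hat\gamma_t}\frac{\sigma\hat\gamma_t}r\,dB_r .
\]
The multipliers in the two recursions are at most $1$ and differ by $O(T^{-2})$. The integrands differ by
$O(T^{-1})$. Also, $X$ is bounded in $L^2$ and $\E X_{n/T}^2=O(1/T)$. Each step thus adds $O(T^{-3/2})$
to the $L^2$ distance, and $\E(X_1-Y_T)^2=O(1/T)$ uniformly in $\hat\gamma$. This gives
$\limsup V_n(0)\le G_\eps$.

Conversely, let $\gamma$ be any control, extended by $m$ before time $\eps$, with solution $X$. Let
$\hat\gamma_t$ be its average over $[(t-1)/T,t/T]$. The resulting step control $\gamma^T$ converges to
$\gamma$ almost everywhere, by Lebesgue's differentiation theorem. Let $X^T$ be its solution. By the
It\^o isometry, Gronwall's inequality and dominated convergence,
\[
\E(X_1^T-X_1)^2\le C_\eps\,\E\int_\eps^1(\gamma^T_r-\gamma_r)^2(1+X_r^2)\,dr\to0 .
\]
Hence $\liminf V_n(0)\ge\E X_1^2$, and \eqref{lim} follows.

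\emph{Step 3: smoothing.} Fix $\delta\in(0,1)$ and put $W_t(y)=\E V_t(y+\delta Z')=\psi_t(y^2)$.
By Step 1, $\psi_t'\ge0$, $\psi_t''\ge0$, and the first three derivatives of $\psi_t$ are bounded in terms
of $\delta$. For every $\eta\in[m/t,M/t]$, \eqref{bell} gives
$W_t(y)\ge\E V_{t+1}(\rho y+\rho\delta Z'+\nu Z)$. This differs from $\E W_{t+1}(\rho y+\nu Z)$ only in
the Gaussian variance, which is smaller by $\delta^2(1-\rho^2)\le2\mu\eta\delta^2$.
Since $|V_{t+1}'(y)|\le2|y|$ almost everywhere,
\[
\Bigl|\frac{\partial}{\partial v}\E V_{t+1}(y+\sqrt vZ)\Bigr|
=\frac{|\E[V_{t+1}'(y+\sqrt vZ)Z]|}{2\sqrt v}\le1+\frac{|y|}{\sqrt v}.
\]
For large $T$ both variances are at least $\delta^2/4$. Therefore
\begin{equation}\label{super}
\E W_{t+1}(\rho y+\nu Z)\le W_t(y)+4\mu\eta\delta(1+|y|).
\end{equation}

\emph{Step 4: replacing the noise.} Let $\psi=\psi_{t+1}$. For a vector $z$ and a centered random vector
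$\Xi$, Taylor's formula gives
\begin{align*}
\E\psi(\nm{z+\Xi}^2)={}&\psi(\nm z^2)+\psi'(\nm z^2)\E\nm\Xi^2+2\psi''(\nm z^2)\E\ip{z,\Xi}^2\\
&+O_\delta\bigl((1+\nm z^3)\,\E[\nm\Xi^3+\nm\Xi^6]\bigr).
\end{align*}
Take any problem and rule, and put $r_t=\sqrt T\nm{\bar y_t}$. Conditionally on $\mathcal F_t$, apply the
formula with $z=\sqrt T\pi_t(\bar y_t)$ and $\Xi=-\sqrt T\eta_t\bar\zeta_t$. Let $\rho$ and $\nu$
correspond to $\eta=\eta_t$. Uniformly in $n\le t<T$, we have $\nm\Xi=o(1)$ and
$\E_t\nm\Xi^2\le\nu^2=O(1/T)$. So the remainder is $o(1/T)(1+\nm z^3)$.

Apply the formula also in dimension one, with $\nm z$ in place of $z$ and $\Xi=\nu Z$. The remainder
satisfies the same bound. Since $\psi',\psi''\ge0$, the main terms are at least as large in this second
case. Hence
\[
\E_tW_{t+1}(r_{t+1})\le\E_ZW_{t+1}(\nm z+\nu Z)+o(1/T)(1+\nm z^3).
\]
The right side is nondecreasing in $\nm z$ by \eqref{cone}, and $\nm z\le\rho r_t$ by \eqref{prox}.
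With \eqref{super} we obtain
\[
\E_tW_{t+1}(r_{t+1})\le W_t(r_t)+\frac{4\mu M\delta}{t}(1+r_t)+o(1/T)(1+r_t^3).
\]

\emph{Step 5: proof of part 1.} By Lemma \ref{l4}, $\E r_t^3=O_\eps(1)$ for $n\le t\le T$, and
$\E r_n^2\le C/\eps$ with $C$ independent of $\eps$. Also $W_T(y)\ge y^2$ and
$W_n(y)\le V_n(0)+l_n(y^2+\delta^2)$. Summing the last inequality of Step 4 and using \eqref{lim}, we get
\[
\limsup_{T\to\infty}\ \sup_{\text{rules}}T\,\E\nm{\bar y_T}^2\le G_\eps+C\eps^{2\mu m-1}+O_\eps(\delta).
\]
Let $\delta\to0$ and then $\eps\to0$. For a fixed problem, Lemma \ref{l5} allows us to replace $\bar y_T$
by $x_T$. This proves $\limsup TA_T(P)\le G$.

For the Gaussian quadratic $Q$ we have $y_{t+1}=y_t/(1+\mu\eta_t)-\eta_t\zeta_t$. Use $\eta_t=m/t$
before time $n$. From then on, use the smallest maximizer in \eqref{bell} at $y=\sqrt Ty_t$. This is a
rule, and it gives $T\,\E y_T^2=\E V_n(\sqrt Ty_n)\ge V_n(0)$. By \eqref{lim} and Lemma \ref{l5},
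$\liminf TA_T(Q)\ge G_\eps$ for every $\eps$.

\emph{Step 6: proof of parts 2 and 3.} The upper bound on $G$ is Theorem \ref{t5} applied to $Q$.
For the strict lower bound, let $\gamma^*\in\{m,M\}$ attain the maximum in $K$, and use the constant
control $\gamma^*$ on $[\eps,r_0]$. Then $X_{r_0}$ is centered Gaussian, with variance tending to $K/r_0$
as $\eps\to0$. From $X_{r_0}=x$, a constant control $\gamma$ on $[r_0,1]$ gives the second moment
\[
\varphi_\gamma(x)=r_0^{2\mu\gamma}x^2+\sigma^2\gamma^2\int_{r_0}^1r^{2\mu\gamma-2}\,dr .
\]
Fix $r_0<1$ so close to $1$ that $\varphi_M(0)>\varphi_m(0)$. For large $|x|$ we have
$\varphi_m(x)>\varphi_M(x)$. Choosing the larger of the two at time $r_0$ and letting $\eps\to0$ gives
\[
G\ge\E\max\{\varphi_m,\varphi_M\}\bigl(\sqrt{K/r_0}\,Z\bigr)
>\E\varphi_{\gamma^*}\bigl(\sqrt{K/r_0}\,Z\bigr)=K .
\]
As $M\to\infty$ we have $K\sim\sigma^2M/(2\mu)$, so the upper bound on $G$ is
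$(1+o(1))(\sigma^2/\mu)M\ln M$. Lemma \ref{l6} applied to $Q$ gives
$G\ge(1-o(1))(\sigma^2/\mu)M\ln(M/m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Clearly (ii) implies (i). Assume (iii). Choose $\tau\in[1,2)$ with $\tau\mu C>1$, and $n$ with
$b_n\le(2-\tau)/(2L)$. By \eqref{step} with $\theta=1/2$, we have
$A_{t+1}\le e^{-\tau\mu a_t}A_t+2\sigma^2b_t^2$ for $t\ge n$. Hence
$A_T=O(T^{-\tau\mu C}\sum_{t<T}t^{\tau\mu C-2})=O(1/T)$, which is (ii).

Assume (i), and choose $n$ with $\mu b_n<1$. For $n\le t\le T$ we have
$b_t^2\ge b_T(1-(1-\mu b_t)^2)/(2\mu)$. With this bound the sum in Lemma \ref{l2} for $\eta_t=b_t$
telescopes, and
\[
D_{T+1}\ge\frac{\sigma^2b_T}{2\mu}\bigl(1-(1-\mu b_n)^2\bigr).
\]
Thus $b_t=O(1/t)$, and so $a_t=O(1/t)$.

Now let $e_t$ solve \eqref{quad} with $\eta_t=a_t$. Minimizing the right side of \eqref{quad} over all
real $\eta_t$ gives $1/e_{t+1}\le1/e_t+\mu^2/\sigma^2$ for $t\ge2$. Together with (i), this shows
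$e_t=\Theta(1/t)$. Choose $\eps\in(0,1/2)$ with $\sigma^2/e_t\ge4\mu^2\eps t$ for $t\ge2$.
Using $4\mu^2ta_t^2\ge4\mu a_t-1/t$, we find for large $t$
\[
\ln\frac{e_{t+1}}{e_t}\ge\ln\bigl(1-2\mu a_t+4\mu^2\eps ta_t^2\bigr)
\ge-2\mu(1-2\eps)a_t-\frac\eps t-O(t^{-2}).
\]
Sum from $S$ to $T-1$ and use $\ln(e_T/e_S)=-\ln(T/S)+O(1)$. For large $S$ this yields
\[
\sum_{t=S}^{T-1}a_t\ge\frac{1-\eps}{2\mu(1-2\eps)}\ln\frac TS-O(1).
\]
The coefficient exceeds $1/(2\mu)$. Enlarging $C'$ covers the finitely many remaining values of $S$.
\end{proof}

\section*{Appendix C. Proof of Theorems \ref{t5} and \ref{t6}}

\begin{proof}
Let $s\in[1,\infty]$. Taking $\theta=\sqrt{Lb_t}$ and $\tau=2-\theta$ in \eqref{step} gives
\begin{equation}\label{astep}
\E_t\nm{x_{t+1}}^2\le\bigl(1-(2\mu-o(1))\eta_t\bigr)\nm{x_t}^2+(1+o(1))\sigma^2\eta_t^2 .
\end{equation}

\emph{Schedules.} Put $U_t=e_t/v_t$ and $c=c_t(\eta_t)$. As $(v_t)$ has index $\kappa_2$, \eqref{astep}
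and \eqref{key} imply that, for each $\delta\in(0,1)$ and all large $t$,
\[
U_{t+1}\le(1-(1-\delta)c)U_t+(1+\delta)c .
\]
With $U=(1+\delta)/(1-\delta)$, it follows that
\[
(U_{t+1}-U)_+\le\bigl(1-(1-\delta)(2\mu-\kappa_2)a_t\bigr)(U_t-U)_+ .
\]
Together with \eqref{burn} and $\sum a_t=\infty$, this gives $\limsup D_T/v_T\le1$.

For the lower bound, apply Lemma \ref{l3} to \eqref{quad}. The schedule $\eta_t=a_t$ gives
$e_T\sim\sigma^2a_T/(2\mu-\kappa_1)$. For $\eta_t=b_t$, use the lemma with $(b_t)$ in the role of $(a_t)$.
The index of $(b_t)$ then becomes $\kappa_2/s$, and $e_T\sim\sigma^2b_T/(2\mu-\kappa_2/s)$.
The larger of these two errors is asymptotic to $v_T$. Hence $D_T\sim v_T$. When $s=\infty$, we have
$v_T=\sigma^2b_T/(2\mu)$.

\emph{Rules, uniformly over problems.} By \eqref{astep},
\[
A_{t+1}\le\bigl(1-(2\mu-o(1))a_t\bigr)A_t+(1+o(1))\sigma^2a_t\cdot\frac{b_t^2}{a_t}.
\]
The lower bound for $A_T$ in Lemma \ref{l2} satisfies a recursion of this form with equality.
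The sequence $b_t^2/a_t$ has index $2\kappa_2-\kappa_1<2\mu$. Lemma \ref{l3} gives
$A_T\sim\sigma^2b_T^2/((2\mu+\kappa_1-2\kappa_2)a_T)$, which is the claim in both theorems.

\emph{A fixed problem with $s<\infty$.} Here $w_T\to w$. Combine Lemmas \ref{l4} and \ref{l5} by
Minkowski's inequality.
\end{proof}

\section*{Appendix D. Remaining Proofs for Section \ref{s5}}

\begin{proof}[Proof of Theorem \ref{t7}]
\emph{Upper bound.} Write $x_t=\bar y_t+q_t+d_t$, with $q_t$, $d_t$ and $\omega_t$ as in the proof of
Lemma \ref{l5}. Lemma \ref{l4} gives $\E\nm{\bar y_T}^2\le(1+o(1))\ell_T$.

The Hessian of $\nm\cdot^p$ at $z$ has norm $p(p-1)\nm z^{p-2}$. So, for centered $\Xi$,
\[
\E\nm{z+\Xi}^p\le\nm z^p+C_p\bigl(\nm z^{p-2}\E\nm\Xi^2+\E\nm\Xi^p\bigr).
\]
We apply this with $z=\pi_t(y_t)-\pi_t(\bar y_t)$ and $\Xi=-\eta_t(\zeta_t-\bar\zeta_t)$.
Fix $\delta>0$ with $p\mu-2\delta>p\kappa_2/2$. By \eqref{prox} and Young's inequality, for large $t$,
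\begin{align*}
\E_t\nm{q_{t+1}}^p&\le(1+\mu\eta_t)^{-p}\nm{q_t}^p+C\eta_tb_t\omega_t\nm{q_t}^{p-2}+Cb_t^p\\
&\le\bigl(1-(p\mu-2\delta)\eta_t\bigr)\nm{q_t}^p+C'b_t(b_t\omega_t)^{p/2}+Cb_t^p .
\end{align*}
Here $C$ and $C'$ depend only on $p$, $\sigma_p$ and $\delta$. Since $\omega_t\le\sigma_p^pk_t^{2-p}$ and
$1+p^2/4>p$,
\[
b_t(b_t\omega_t)^{p/2}=O\bigl(b_t^{1+p^2/4}H_t^{p(p-2)}\bigr)=o(b_t^p).
\]
As $b_t^p=a_tj_t^{p/2}$, we arrive at
\[
\E\nm{q_{t+1}}^p\le\bigl(1-(p\mu-2\delta)a_t\bigr)\E\nm{q_t}^p+O(a_tj_t^{p/2}).
\]
If $(j_t)$ has index at most $\kappa_2$, Lemma \ref{l3} and Jensen's inequality give
$\E\nm{q_T}^2=O(j_T)$. Otherwise $j_t=o(b_t)$, and Lemma \ref{l3} with the sequence $b_t^{p/2}$ gives
$\E\nm{q_T}^2=o(b_T)$.

The sequence $\ln(b_t/a_t)$ tends to infinity with increments $O(a_t)$, so $(\ell_t)$ has index
$\kappa_2$. In the first case $\E\nm{y_t}^2=O(\ell_t+j_t)$, and in the second $\E\nm{y_t}^2=O(\ell_t)$.
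Each sequence in these bounds has index at most $\kappa_2<2\mu$. By linearity, \eqref{drec} and Lemma
\ref{l3} give $\E\nm{d_T}^2=o(\ell_T+j_T)$. Minkowski's inequality now yields
\[
\sqrt{A_T^{(p)}}\le(1+o(1))\sqrt{\ell_T}+O(\sqrt{j_T}).
\]

\emph{Lower bound.} Lemma \ref{l6} with symmetric noise $\zeta=\pm\sigma$ gives
$A_T^{(p)}\ge(1-o(1))\ell_T$. Next take $N$, $\beta$ and $I$ from the proof of that lemma with
$\delta=1/8$. On the scalar quadratic, let $\zeta=\pm\sigma_pN^{1/p}$ with probability $1/(2N)$ each, and
$\zeta=0$ otherwise. Then $\E|\zeta|^p=\sigma_p^p$, and $\E\zeta^2\le\sigma^2$ for large $T$.

Within $I$, use the step size $\beta$ up to and including the first nonzero sample in $I$. Use $a_t$ at
all other times. Such a sample occurs with probability at least $1-1/e$. By symmetry of its sign, the
next iterate has conditional second moment at least $\beta^2\sigma_p^2N^{2/p}$. By \eqref{window} and
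Jensen's inequality,
\[
A_T^{(p)}\ge(1-1/e)(3/4)^2\beta^2\sigma_p^2N^{2/p}=\Omega(j_T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Both bands are regular with $s=\infty$, $\kappa_1=1/m$ and $b_t^2=o(a_t)$. In the first,
$\kappa_2=\alpha/m$, $\ln(b_T/a_T)\sim(1-\alpha)\ln T$ and $j_T=\Theta(T^{2/p-2\alpha})$. So
$j_T=o(\ell_T)$ if $p\ge2/\alpha$, and $\ell_T=o(j_T)$ otherwise. In the second, $\kappa_2=1/m$,
$\ln(b_T/a_T)\sim\ln\ln T$ and $j_T=\Theta(T^{2/p-2}\ln^2T)=o(\ell_T)$. Apply Theorems \ref{t6} and
\ref{t7}.
\end{proof}

\end{document}
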